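\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\row#1#2{{#1}_1,\ldots ,{#1}_{#2}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Bdim}{Bdim}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{\bf Growth of Dimension in Trade Robust Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple game is weighted if and only if it has no certificate of non-weightedness, and it is $k$-trade robust if it has none of length at most $k$. \cite{OS17} used certificates of length two to show that complete games can have exponential dimension. We ask whether, conversely, a large dimension forces a short certificate. It does not: for every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, some complete game with $n$ players has dimension at least $(2-\varepsilon)^n$ and is $n^{cn}$-trade robust. Up to the value of $c$, no non-weighted game is more robust than this. For the Boolean dimension the answer is positive. Every $k$-trade robust game with $2\le k\le n$ has Boolean dimension at most $2^{O((n/k)\log k+\log^4 n)}$, and the exponent has the right order when $k\le n/\log^3 n$.
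\end{abstract}

\begin{keyword}
simple game \sep complete simple game \sep trade robustness \sep dimension \sep Boolean dimension
\end{keyword}
\end{frontmatter}

\section{Introduction}

There are two classical ways to say how far a simple game is from a weighted one. The first is local. A game fails to be weighted exactly when some winning coalitions can exchange players so that all of them become losing \citep{Elgot,TZ92}. Such an exchange is a certificate of non-weightedness, and a game with no certificate involving at most $k$ coalitions is called $k$-trade robust. The larger $k$ is, the closer the game is taken to be to a weighted game \citep{GS11}. The second way is global. The \emph{dimension} of a game is the least number of weighted games whose intersection it is \citep{TZ93}. If unions are allowed as well, one obtains the \emph{Boolean dimension} \citep{FEW09,OS17}.

Each measure has been studied on its own. The dimension of a game with $n$ players is less than $2^n$, and it can be $2^{n-o(n)}$ \citep{OKM16}. Answering a question of \cite{FP08}, \cite{OS17} proved that it can be exponential for complete games. \cite{Kurz21} obtained dimension $2^{n/2-o(n)}$ with two types of players, and showed by counting that the Boolean dimension of a complete game can be exponential too. As for certificates, \cite{GS11} proved that a non-weighted game has one of length at most $(n+1)n^{n/2}$. Improving a result of He, \cite{Han26} showed that length $n^{(1/2-o(1))n}$ can be necessary. Han's games become weighted when one losing coalition is declared winning, so their dimension is two.

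The known link between the two measures runs in one direction: many short certificates force a large dimension. The explicit games of exponential dimension in the papers above are all analysed with certificates of length two, and the underlying criterion was formulated by \cite{KN16}. Certificates of length at most three give the exact dimension of the Lisbon rule of the Council of the European Union \citep{KW21,LMS26}. This paper is about the converse. Must a game which is very far from weighted in the global sense have a short certificate?

For the dimension the answer is no, in an almost extreme form. We prove that for every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, some complete game with $n$ players is $n^{cn}$-trade robust and has dimension and codimension at least $(2-\varepsilon)^n$ (Theorem~\ref{main}). Thus a single game can be nearly the least weighted by one measure and nearly the most weighted by the other. The statement resembles the existence of graphs with large girth and large chromatic number. However, it cannot be obtained by counting games, since there are only $2^{n^{O(1)}}$ games as robust as this.

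For the Boolean dimension the answer is yes. If $2\le k\le n$, every $k$-trade robust game has Boolean dimension at most $2^{O((n/k)\log k+\log^4n)}$. So the absence of certificates of linear length already gives a representation of quasi-polynomial size, and of polynomial size if negations are allowed. More generally, up to this factor, the Boolean dimension of any complete game is at most the best lower bound on its dimension that certificates of length at most $k$ can give (Theorem~\ref{boolean}). For $k\le n/\log^3n$ the exponent is optimal up to a constant factor (Corollary~\ref{order}). These results give a new reason for the preference of \cite{OS17} for the Boolean dimension, which we discuss in Section~4.

\section{Preliminaries}

\noindent\textbf{Simple Games and Trade Robustness.}
\medskip

We write $[n]=\{1,\ldots,n\}$ and $[\pm m]=\{-m,\ldots,m\}$. For a real number $a$, let $\fr a$ be the number in $(-\frac12,\frac12]$ that differs from $a$ by an integer. Logarithms are to base two.

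A \emph{simple game} is a pair $G=(P,W)$, where $P=[n]$ is the set of players and $W\subseteq 2^P$ is closed under supersets, contains $P$ and does not contain $\emptyset$. Coalitions in $W$ are \emph{winning}, and those in $L=2^P\setminus W$ are \emph{losing}. We identify a coalition with its incidence vector.

The game is \emph{weighted} if there are $w\in\R^n_{\ge0}$ and $q>0$ such that $X$ wins exactly when $w\cdot X\ge q$. It is \emph{roughly weighted} if there are a non-zero $w\in\R^n_{\ge 0}$ and $q$ such that $X$ wins when $w\cdot X>q$ and loses when $w\cdot X<q$. It is \emph{complete} if the players can be numbered so that replacing a member of a winning coalition by a non-member with a smaller number always leaves it winning. In that case
\begin{equation}\label{shift}
X\in W\ \text{ and }\ |X'\cap[j]|\ge|X\cap[j]|\ \text{ for all } j\quad\Longrightarrow\quad X'\in W.
\end{equation}

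\begin{definition}
A \emph{certificate} (of non-weightedness) of length $j\ge1$ consists of winning coalitions $\row Xj$ and losing coalitions $\row Yj$, with repetitions allowed, such that $X_1+\cdots+X_j=Y_1+\cdots+Y_j$. A game is \emph{$k$-trade robust} if it has no certificate of length at most $k$.
\end{definition}

Every $2$-trade robust game is complete \citep{TZ99}.
\medskip

\noindent\textbf{Three Kinds of Dimension.}
\medskip

The \emph{dimension} $\dim(G)$ and the \emph{codimension} $\codim(G)$ are the least numbers of weighted games whose intersection, respectively union, is $G$. The \emph{Boolean dimension} $\Bdim(G)$ is the least number of occurrences of weighted games in a formula for $G$ with connectives $\wedge$ and $\vee$. This is the monotone version used by \cite{OS17} and \cite{Kurz21}. \cite{FEW09} also allow negation, and we denote their version by $\Bdim^{\neg}(G)$. Clearly $\Bdim^\neg(G)\le\Bdim(G)\le\dim(G)$.

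The following parameter records what short certificates can prove.

\begin{definition}
A set $\mathcal Y\subseteq L$ is \emph{$k$-compatible} if there is no certificate of length at most $k$ whose losing coalitions all belong to $\mathcal Y$. We write $\dim_k(G)$ for the least number of $k$-compatible sets that cover $L$.
\end{definition}

If all coalitions of $W$ win in some weighted game, then the losing coalitions of that game form a $k$-compatible set. Hence
\[
\dim_2(G)\le\dim_3(G)\le\cdots\le\dim(G),
\]
and $\dim_k(G)=1$ exactly when $G$ is $k$-trade robust.

We use the criterion of \cite{KN16} in a geometric form; compare the hiding sets of \cite{KaW15}.

\begin{proposition}\label{midpoint}
If $G$ has $d$ losing coalitions such that the midpoint of any two lies in the convex hull of $W$, then $\dim(G)\ge d$. If $G$ has $d$ winning coalitions such that the midpoint of any two lies in the convex hull of $L$, then $\codim(G)\ge d$.
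\end{proposition}

\begin{proof}
A half-space containing $W$ contains the midpoints, so it omits at most one of the $d$ coalitions. The second statement is symmetric.
\end{proof}

\noindent\textbf{Known Results Used in the Proofs.}

\begin{itemize}
\item[(A)] For every large $t$ there is an invertible $t\times t$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value at least $t^{t/3}$ \citep{AV97}.
\item[(B)] If $\Pi$ is an orthogonal projection of rank $r$ in $\R^N$, there is a set $J$ of $\lfloor r/4\rfloor$ coordinates such that $\|\Pi y\|_2^2\ge\frac r{4N}\|y\|_2^2$ for all $y$ supported on $J$. This is a case of the restricted invertibility theorem in the form of \cite{SS12}.
\item[(C)] For $1\le q\le N$, the function ``at least $q$ of $N$ bits equal $1$'' has a formula of depth $O(\log N)$ with binary connectives $\wedge,\vee$ \citep{Val84}.
\item[(D)] Let Alice hold a winning coalition $X$ and Bob a losing coalition $Y$. They can agree on a player in $X\setminus Y$ by a deterministic protocol with at most $d$ bits if and only if the game has a formula of depth at most $d$, with binary connectives $\wedge,\vee$, in the votes of the players \citep{KW90}.
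\item[(E)] If $c\in\R^r$ has no zero entry, at most $\binom r{\lfloor r/2\rfloor}$ vectors of $\{0,1\}^r$ are orthogonal to $c$ \citep{Erd45}.
\end{itemize}

\section{The Main Results}

\noindent\textbf{Dimension of Trade Robust Games.}
\medskip

An example of \citet[Section~4]{OS17} shows that, when players are grouped into classes and a coalition is described by how many it takes from each, a losing vector can lie in the convex hull of the winning ones. We construct a game in which this remains true after almost all classes are frozen, although it is never witnessed by a short integer relation.

The construction has three steps. Lemma~\ref{flexible} encodes a vector so that any small set of coordinates can be frozen. Lemma~\ref{test} uses linear equations to force a linear form to be exponentially close to an integer. Proposition~\ref{lattice} applies this twice to reach precision $N^{-cN}$ with $N$ variables.

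All random vectors below take finitely many values. We call a random vector \emph{centred} if its mean is zero. Put $\delta_0=2^{-31}$.

\begin{definition}
A real $s\times8s$ matrix $A$ is \emph{flexible} if the following holds. For every $T\subseteq[8s]$ with $|T|\le\delta_0s$ and every centred random vector $v\in[\pm5]^s$, there is a centred random vector $x\in[\pm21]^{8s}$, jointly distributed with $v$, which vanishes on $T$ and satisfies $Ax=v$.
\end{definition}

\begin{lemma}\label{flexible}
For every $s\ge1$ there are flexible $s\times 8s$ matrices $H$ and $H'$ such that $H$ has integer entries and $\|H'x\|_2\le3\|x\|_2$ for all $x$.
\end{lemma}

\begin{proof}
We start with a unique-neighbour expander, as in \cite{SiS96}. For $i\in[8s]$, let $\Gamma_i$ be the set of outcomes of $16$ independent uniform draws from $[s]$. If $r$ of these sets cover fewer than $14r$ points, then at least $2r$ of their $16r$ draws repeat an earlier one. For $1\le r\le\delta_0s$, the probability that this happens for some $r$ sets is at most
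\[
(8es/r)^r\,2^{16r}(16r/s)^{2r}=(2^{27}er/s)^r\le3^{-r}.
\]
So we can fix the sets in such a way that any $r\le\delta_0s$ of them cover at least $14r$ points. At least $12r$ of these points are covered only once. Hence one of the $r$ sets has $12$ points that lie in none of the others. Let $M$ be the $8s\times s$ matrix whose rows are the incidence vectors of the $\Gamma_i$.

Let $|T|\le\delta_0s$ and let $b\in[\pm5]^{8s}$ be centred. By repeated use of the last observation, we can order $T$ so that each $\Gamma_i$, $i\in T$, has at least $12$ \emph{new} points, which belong to no earlier set, and therefore at most $4$ old ones. Start with $u=0\in\Z^s$ and go through $T$ in this order. On reaching $i$, put $d=-b_i-\sum_{l\in\Gamma_i}u_l$. Choose $|d|$ new points of $\Gamma_i$ uniformly at random and set $u$ equal to the sign of $d$ there. This is possible, because the entries of $u$ stay in $[\pm1]$ and so $|d|\le9$.

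The mean of each new entry is $\E d$ divided by the number of new points, so $u$ is centred by induction. Later steps do not change $u$ on $\Gamma_i$. Thus $x=b+Mu$ is centred, vanishes on $T$ and lies in $[\pm21]^{8s}$.

For a set $J$ of $s$ coordinates, let $E_J\colon\R^s\to\R^{8s}$ be the embedding into those coordinates. Taking $b=E_Jv$, we see that any matrix $A$ with $AM=0$ and $AE_J=I$ is flexible.

To find $H$, take a maximal linearly independent set of rows of $M$. They have Euclidean length at most $4$, and every lattice in $\Z^s$ has determinant at least $1$. So they generate a sublattice of index at most $4^s$ in the lattice generated by all rows. Adding a row from outside the current sublattice at least halves the index. Hence a set $J_0$ of at most $3s$ rows generates all rows over $\Z$. Choose $J$ disjoint from $J_0$. For $i\in J$ write $M_i=\sum_{l\in J_0}a_{il}M_l$ with integers $a_{il}$, and put $(Hx)_i=x_i-\sum_{l\in J_0}a_{il}x_l$.

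To find $H'$, let $\Pi$ project onto the orthogonal complement of the column space of $M$. Its rank is at least $7s$. By (B) there is a set $J$ of $s$ coordinates such that $\|\Pi E_Jv\|_2^2\ge\frac7{32}\|v\|_2^2$ for all $v$. So $\Pi E_J$ has a left inverse $A$ of operator norm at most $3$, and we take $H'=A\Pi$.
\end{proof}

For an integer $m\ge21$ and a power of two $s$ we put
\begin{equation}\label{param}
K=72m^2+1,\quad \ell=\Bigl\lfloor\frac s{2K}\Bigr\rfloor,\quad p=K(2^\ell-1),\quad \eta=\frac{K^2+16ms}p,
\end{equation}
and we assume $s\ge4K$. For fixed $m$, the number $\eta$ is exponentially small in $s$.

\begin{lemma}\label{test}
Let $d\le s/4$ and $\beta\in[0,1)^d$. There are a linear subspace $V_\beta\subseteq\R^d\times\R^{32s}$ and a linear form $j$ on $\R^{32s}$ with integer coefficients such that the following hold.
\begin{itemize}
\item[(i)] If $(\xi,z)\in V_\beta$, $\|\xi\|_1\le8ms$ and $z\in[\pm m]^{32s}$, then $\beta\cdot\xi-j(z)$ is within $\eta$ of an integer of absolute value less than $K$.
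\item[(ii)] Let $0\le\kappa\le1$, and let $\xi\in[\pm21]^d$ be a centred random vector which always satisfies $\beta\cdot\xi\in\kappa/p+\Z$. For every $T\subseteq[32s]$ with $|T|\le\delta_0s$ there is a centred $z\in[\pm21]^{32s}$ which vanishes on $T$ and satisfies $(\xi,z)\in V_\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider real functions $f(i,h)$ on the grid $0\le i<\ell$, $1\le h\le K$. Let $\partial f\in\R^s$ list all the differences
\[
f(i+1,h)-2f(i,h)\qquad\text{and}\qquad f(i,h+1)-f(i,h),
\]
which we call horizontal and vertical, padded with zeros. There are fewer than $2K\ell\le s$ of them. The kernel of $\partial$ is spanned by $f_0(i,h)=2^i$, whose values add up to $p$. Writing $\Sigma f$ for the sum of the values of $f$, we can therefore define a linear form $\psi$ on the image of $\partial$ by
\[
\psi(\partial f)=\Sigma f-pf(0,1).
\]

Let $H,H'$ be as in Lemma~\ref{flexible}, and let $F$ be a Hadamard matrix of order $s$. Round $p\beta$ up to an integer vector $a=p\beta+\gamma$ with $\gamma\in[0,1)^d$. Split $z$ into four parts $y,y',r,r'\in\R^{8s}$. Let $\rho$ and $j=j(z)$ be the sums of the coordinates of $r$ and $r'$, and put $\tau=Hy$. The subspace $V_\beta$ is defined by
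\begin{equation}\label{eqs}
\tau\in\operatorname{im}\partial,\qquad H'y'=F\tau,\qquad a\cdot\xi=\psi(\tau)+\rho+pj.
\end{equation}
If $\tau=\partial f$, the last equation can be written as
\begin{equation}\label{last}
p\bigl(\beta\cdot\xi-j+f(0,1)\bigr)=\Sigma f+\rho-\gamma\cdot\xi.
\end{equation}

(i) The vector $\tau$ is integral, and $\sqrt s\,\|\tau\|_2=\|H'y'\|_2\le3m\sqrt{8s}$. Hence $\|\tau\|_1\le\|\tau\|_2^2<K$. Write $\tau=\partial f$. For at least one of the $K$ values of $h$ all horizontal differences vanish. After subtracting a multiple of $f_0$, we may assume that $f$ vanishes on that line. Each $f(i,h)$ is then, up to sign, a sum of distinct vertical differences with the same $i$. So $f$ is integral, $|f(0,1)|<K$ and $|\Sigma f|<K^2$. The right side of \eqref{last} is therefore at most $K^2+8ms+8ms=p\eta$ in absolute value.

(ii) Let $f$ be the indicator of the point $(i,h)$ with probability $\kappa2^i/p$, and let $f=0$ with the remaining probability $1-\kappa$. Then $\E f=\kappa f_0/p$, so $\tau=\partial f$ is centred. Also $\|\tau\|_1\le5$, so both $\tau$ and $F\tau$ lie in $[\pm5]^s$. Flexibility provides $y$ and $y'$. Put
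\[
j=\beta\cdot\xi-\kappa/p+f(0,1),\qquad \rho=\kappa+\gamma\cdot\xi-\Sigma f.
\]
Then \eqref{last} holds. The number $j$ is an integer by assumption, and $\rho$ is an integer by the last equation of \eqref{eqs}. Both are centred and have absolute value at most $21d+2\le7s$. Let $r$ be equal to the sign of $\rho$ on $|\rho|$ uniformly chosen coordinates outside $T$, and zero elsewhere. Define $r'$ from $j$ in the same way. These vectors are centred too.
\end{proof}

In the next statement it is essential that $\delta=\delta_0/72$ and the bound $21$ do not depend on $m$. The use of (A) to obtain long certificates is due to He; see \citet[Section~1.1]{Han26}.

\begin{proposition}\label{lattice}
For every integer $m\ge21$ there are $c>0$ and an integer $K$ with the following property. For every sufficiently large $N$ of the form $72\cdot2^i$ there are a linear subspace $V\subseteq\R^N$, a linear form $\varphi$ on $\R^N$ and a number $0<\zeta<N^{-cN}$ such that
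\begin{itemize}
\item[(i)] every $x\in V\cap[\pm m]^N$ satisfies $|\varphi(x)|<K$ and $|\fr{\varphi(x)}|<N^{-cN}$;
\item[(ii)] for every $T\subseteq[N]$ with $|T|\le\delta N$ there is a centred random vector $x\in V\cap[\pm21]^N$ which vanishes on $T$ and always satisfies $\fr{\varphi(x)}=\zeta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $N=72s$, so that $\delta N=\delta_0s$, and use the parameters \eqref{param}. Fix a power of two $b\ge32$, depending only on $m$, with $8\log(2mb+1)\le b/(5K)$. Put $t=s/b$. Write $x=(x^0,z^1,z^2)$ with $x^0\in\R^{8s}$ and $z^1,z^2\in\R^{32s}$. Divide the coordinates of $x^0$ into $8t$ groups of size $b$, and let $\xi\in\R^{8t}$ list the sums over the groups. The set $\Xi$ of vectors $\xi$ that arise from $x^0\in[\pm m]^{8s}$ satisfies
\[
|\Xi|\le(2mb+1)^{8t}\le2^{\ell/2}
\]
for large $s$, and $\|\xi\|_1\le8ms$ for all $\xi\in\Xi$.

\emph{A long relation.} Take the matrix of (A), and a unit vector whose expansion in the columns of that matrix has a coefficient of absolute value at least $t^{t/3}$. Up to scale, the columns and the unit vector satisfy exactly one linear relation. Drop the vectors with zero coefficient and change signs where needed. We get vectors $u_i\in[\pm1]^t$ whose integer relations are the integer multiples of $\sum_i\lambda_iu_i=0$, where the $\lambda_i$ are positive integers with sum $\sigma\ge t^{t/3}$.

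The assignment $u_i\mapsto1/\sigma$ therefore defines a homomorphism from the lattice generated by the $u_i$ to $\R/\Z$. Lifting its values on a basis of the lattice, we find $\theta\in\R^t$ with $\theta\cdot u_i\in1/\sigma+\Z$ for all $i$. Let $H_0$ be a flexible $t\times8t$ matrix and put $\alpha=H_0^{\mathsf T}\theta$.

\emph{Two tests.} Let $M=\lfloor\sigma/p\rfloor$. Since $p\le K2^{bt}$, we have $M\ge t^{t/4}\ge N^{cN}$ for large $s$ and some $c=c(m)>0$. Call $\xi\in\Xi$ \emph{bad} if $a=|\fr{\alpha\cdot\xi}|$ satisfies $1/M\le a\le\eta$. For a bad $\xi$, the numbers $a,2a,\ldots,Ma$ come within $\eta$ of at most $Ma+2$ integers, and at most $2\eta/a+1$ of them come within $\eta$ of any one integer. So the number of $h\in[M]$ with $|\fr{h\alpha\cdot\xi}|\le\eta$ is at most
\[
(Ma+2)(2\eta/a+1)\le9\eta M.
\]
For large $s$ we have $9\eta|\Xi|<1$. Hence we can fix $h\in[M]$ such that $|\fr{h\alpha\cdot\xi}|>\eta$ for every bad $\xi$.

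Let $\beta_1,\beta_2\in[0,1)^{8t}$ be $\alpha$ and $h\alpha$ reduced modulo $1$. Apply Lemma~\ref{test} with $d=8t\le s/4$, and define
\[
V=\{x:(\xi,z^1)\in V_{\beta_1},\ (\xi,z^2)\in V_{\beta_2}\},\quad
\varphi(x)=\beta_1\cdot\xi-j(z^1),\quad \zeta=1/\sigma.
\]

(i) Let $x\in V\cap[\pm m]^N$. By Lemma~\ref{test}(i) we have $|\varphi(x)|<K$, and both $|\fr{\alpha\cdot\xi}|$ and $|\fr{h\alpha\cdot\xi}|$ are at most $\eta$. So $\xi$ is not bad, which leaves only $|\fr{\varphi(x)}|=|\fr{\alpha\cdot\xi}|<1/M$.

(ii) At most $\delta_0t$ of the groups lie entirely in $T$. The vector $v$ which equals $u_i$ with probability $\lambda_i/\sigma$ is centred. By flexibility there is a centred $\xi\in[\pm21]^{8t}$ with $H_0\xi=v$ that vanishes at those groups. In every other group, put the entry of $\xi$ on a fixed coordinate outside $T$, and put zeros elsewhere. This defines $x^0$. Now $\alpha\cdot\xi=\theta\cdot v\in1/\sigma+\Z$. Lemma~\ref{test}(ii), with $\kappa=p/\sigma$ and with $\kappa=hp/\sigma\le1$, supplies $z^1$ and $z^2$.
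\end{proof}

We can now prove our first main result.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $C$ such that, for all sufficiently large $n$, there is a complete, roughly weighted game $G$ with $n$ players which is $n^{cn}$-trade robust and satisfies
\[
\dim(G)\ge(2-\varepsilon)^n,\qquad\codim(G)\ge(2-\varepsilon)^n,\qquad\Bdim(G)\le C.
\]
\end{theorem}

\begin{proof}
It is enough to prove the lower bounds in the form $2^{(1-5\varepsilon)n}$ for $\varepsilon<1/10$.

\emph{Step 1: more frozen coordinates.} We adapt the distance amplification of \cite{ABNNR}. Choose $R=R(\varepsilon)$ with $4(1-\delta)^{\varepsilon R}<1$. For every $N$ there are permutations $\row\pi R$ of $[N]$ such that, whenever $U\subseteq[N]$ and $|U|\ge\varepsilon N$, the sets $\pi_r(U)$ cover all but at most $\delta N$ points. Indeed, for random permutations, the images of a given $U$ all miss a given set of more than $\delta N$ points with probability at most $(1-\delta)^{\varepsilon NR}$, and there are at most $4^N$ pairs of sets.

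Put $R'=\lceil(R+1)/\varepsilon\rceil$. For a real array $y=(y_{ij})$, where $i\in[N]$ and $j\in[R']$, define
\[
\mu_{ir}(y)=\sum_{j=1}^{R'}j^ry_{ij}\quad(0\le r\le R),\qquad
x(y)=\sum_{i=1}^N\sum_{r=1}^R\mu_{ir}(y)\,e_{\pi_r(i)}\in\R^N,
\]
where the $e_l$ are the unit vectors. Let $V,\varphi,\zeta$ be given by Proposition~\ref{lattice} for a value of $m$ to be chosen in Step~2. Put
\[
V'=\{y: x(y)\in V\text{ and }\mu_{i0}(y)=0\text{ for all }i\},\qquad\Phi(y)=\varphi(x(y)).
\]
All minors of order $R+1$ of the matrix $(j^r)$, $0\le r\le R$, $j\in[R']$, are non-zero Vandermonde determinants. Let $Q$ be the absolute value of their product. We claim that there is an integer $B$, depending only on $\varepsilon$, such that
\begin{itemize}
\item[$(*)$] for every $\Delta\subseteq[N]\times[R']$ with $|\Delta|\ge2\varepsilon NR'$ there is a centred random array $y\in V'$, supported on $\Delta$ and with entries in $[\pm B]$, which always satisfies $\Phi(y)\in Q\zeta+\Z$.
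\end{itemize}

Let $U$ be the set of those $i$ for which $\Delta$ contains at least $R+1$ pairs $(i,j)$. Since $|\Delta|\le|U|R'+\varepsilon NR'$, we have $|U|\ge\varepsilon N$. Let $T$ be the complement of $\bigcup_r\pi_r(U)$, and take $x$ from Proposition~\ref{lattice}(ii). For every $l\notin T$ fix one pair $(i,r)$ with $i\in U$ and $\pi_r(i)=l$, and require $\mu_{ir}(y)=Qx_l$. Require all other $\mu_{ir}(y)$, including those with $r=0$, to vanish.

For each $i\in U$, solve these $R+1$ equations using $R+1$ fixed positions $(i,j)\in\Delta$, and set all remaining entries of $y$ to zero. By Cramer's rule $y$ is integral, depends linearly on $x$, and has entries bounded in terms of $\varepsilon$ alone. Since $x(y)=Qx$, this proves $(*)$.

\emph{Step 2: the game.} Choose an integer $g_0\ge\max(2B,1/\varepsilon)$ so large that, for all $g\ge g_0$ and $b\in[\pm B]$, a set of size $2g$ has at least $2^{2(1-\varepsilon)g}$ subsets of size $g+b$, any two of which satisfy $|A\setminus A'|\ge B$. A greedy choice achieves this, because there are $2^{2g-o(g)}$ subsets of that size and each chosen one excludes at most $(2g)^{2B}$. Put $m=\max(21,\,2g_0R(R')^{R+1})$. This is legitimate, as $B$ and $g_0$ do not depend on $m$.

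Given a large $n$, choose $N=72\cdot2^i$ with $g_0\le n/(2NR')<2g_0$, and let $g=\lfloor n/(2NR')\rfloor$. Take disjoint classes $P_{ij}$ of $2g$ players each. Together they contain $n'=2gNR'\ge(1-\varepsilon)n$ players, and the other players will be dummies. The \emph{profile} of a coalition $X$ is the array $y_{ij}=|X\cap P_{ij}|-g$. By the choice of $m$, every profile satisfies $x(y)\in[\pm m]^N$.

The all-ones array is orthogonal to $V'$. So the positive arrays form a non-empty open subset of the orthogonal complement of $V'$. Choose $w$ in this subset such that $w\cdot y\ne0$ for each of the finitely many profiles $y\notin V'$. Declare a coalition with profile $y$ winning if
\[
w\cdot y>0,\qquad\text{or}\qquad w\cdot y=0\ \text{ and }\ \fr{\Phi(y)}>0.
\]
Since $w$ is positive, this defines a roughly weighted simple game $G$. As in \cite{TZ95}, everything of interest happens on the threshold $w\cdot y=0$, that is, at the profiles in $V'$.

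\emph{Step 3: trade robustness.} In a certificate of length $k$ the winning and the losing profiles have the same sum. So all of them lie on the threshold, and the values of $\Phi$ have the same sum on both sides. Hence the sum of $\fr{\Phi}$ over the winning side, minus the sum over the losing side, is an integer. It is positive by the definition of $G$, and it is less than $2kN^{-cN}$ by Proposition~\ref{lattice}(i). Thus $k>N^{cN}/2$. As $n/N$ is bounded in terms of $\varepsilon$, the game is $n^{c'n}$-trade robust for some $c'=c'(\varepsilon)>0$. In particular it is complete.

\emph{Step 4: dimension and codimension.} For large $n$ we have $0<Q\zeta<1/2$. Therefore the profile $0$ is losing, while every value $y$ of a random array from $(*)$ is a winning profile. Fix one such value $y^*$. For any other such value $y$, the profile $y^*-y$ is losing, since it lies in $V'$ and $\Phi(y^*-y)\in\Z$.

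Let $y^\circ$ be either $0$ or $y^*$, and put $a=\lceil2^{2(1-\varepsilon)g}\rceil$. In each class $P_{ij}$ fix $a$ subsets of size $g+y^\circ_{ij}$ as in Step~2. A word of length $NR'$ over an alphabet of size $a$ then describes a coalition with profile $y^\circ$. At most $2^{NR'}a^{2\varepsilon NR'}$ words differ from a given one in fewer than $2\varepsilon NR'$ places. So a greedy choice gives at least
\[
a^{(1-2\varepsilon)NR'}2^{-NR'}\ge2^{(1-4\varepsilon)n'}\ge2^{(1-5\varepsilon)n}
\]
coalitions, any two of which differ in at least $2\varepsilon NR'$ classes.

Let $Z,Z'$ be two of them. Let $\Delta$ be the set of classes in which they differ, and take $y$ from $(*)$. In a class $P_{ij}$ from $\Delta$, the symmetric difference of $Z$ and $Z'$ has $2d_{ij}$ players, where $d_{ij}\ge B$. If $y^\circ=0$, choose $d_{ij}+y_{ij}$ of these players uniformly at random in each such class, and add them to $Z\cap Z'$. The resulting coalition has profile $y$, so it always wins. Since $y$ is centred, its mean is $(Z+Z')/2$. If $y^\circ=y^*$, choose $d_{ij}-y_{ij}$ players instead. The coalition then has profile $y^*-y$, always loses, and again has mean $(Z+Z')/2$. Proposition~\ref{midpoint} gives both lower bounds.

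\emph{Step 5: Boolean dimension.} For $i\in[\pm K]$ and a small $\nu>0$, define games $G_i$ and $G_i'$ by the winning conditions
\[
w\cdot y+\nu\bigl(\Phi(y)-i\bigr)>0\qquad\text{and}\qquad w\cdot y+\nu\bigl(i+\tfrac12-\Phi(y)\bigr)>0.
\]
If $\nu$ is small enough, these are weighted games that agree with $G$ off the threshold. On the threshold, $G_i\wedge G_i'$ accepts exactly when $i<\Phi(y)<i+\frac12$. By Proposition~\ref{lattice}(i) we have $G=\bigvee_i(G_i\wedge G_i')$, so $\Bdim(G)\le4K+2$.
\end{proof}

\noindent\textbf{Boolean Dimension of Trade Robust Games.}
\medskip

The small Boolean dimension in Theorem~\ref{main} reflects a general fact. By a \emph{$k$-test} we mean a weighted game with weights in $\{0,\ldots,k\}$, or the negation of such a game.

\begin{lemma}\label{tests}
Let $G=(P,W)$ have $n$ players, and let $\mathcal Y$ be a non-empty $k$-compatible set. There is a list of $O(n^3k^2(k+1)^{n/k})$ $k$-tests such that every $X\in W$ passes more of them than any $Y\in\mathcal Y$ does.
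\end{lemma}

\begin{proof}
Let $X\in W$ and $Y\in\mathcal Y$ be random, with arbitrary distributions. Put $\omega=\exp(2\pi\mathrm i/(k+1))$, and for $a\in\{0,\ldots,k\}^n$ put
\[
f(a)=\E\,\omega^{a\cdot X},\qquad g(a)=\E\,\omega^{a\cdot Y}.
\]
Take independent copies $\row Xk$ and $\row Yk$. The vector $\sum_i(X_i-Y_i)$ is never zero and has entries in $[\pm k]$, so it is never zero modulo $k+1$. By orthogonality of characters,
\[
\sum_a\bigl(f(a)\overline{g(a)}\bigr)^k=0.
\]
The term with $a=0$ equals $1$. So the term of some $a$ has real part at most $-(k+1)^{-n}$. For this $a$ we have $|f(a)||g(a)|\ge(k+1)^{-n/k}$, and the angle between $f(a)$ and $g(a)$ exceeds $\pi/(2k)$. Hence
\[
|f(a)-g(a)|\ge2\sqrt{|f(a)||g(a)|}\,\sin\frac\pi{4k}\ge\frac{(k+1)^{-n/(2k)}}k.
\]
Now
\[
\omega^{a\cdot X}=1+\sum_{q=1}^{nk}(\omega^q-\omega^{q-1})\mathbf 1[a\cdot X\ge q],
\]
and the absolute values of the coefficients in the sum add up to less than $7n$. Therefore, for some $k$-test, the probability that $X$ passes exceeds the probability that $Y$ passes by at least $\gamma=(k+1)^{-n/(2k)}/(7nk)$.

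By the minimax theorem, there is a distribution on $k$-tests which has advantage at least $\gamma$ for every fixed pair in $W\times\mathcal Y$. Draw $\lceil3n/\gamma^2\rceil$ tests from it independently. By Hoeffding's inequality a given pair violates the conclusion with probability at most $e^{-3n/2}<4^{-n}$, and there are at most $4^n$ pairs.
\end{proof}

For a weighted game and $k=n$, Lemma~\ref{tests} gives the theorem of \cite{GHR92} that a threshold function is a majority of polynomially many threshold functions with small weights. The lemma shows that their conclusion needs only $n$-trade robustness.

\begin{theorem}\label{boolean}
Let $G$ be a simple game with $n$ players, and let $2\le k\le n$. Then
\[
\Bdim^\neg(G)\le\dim_k(G)\cdot(nk^{n/k})^{O(1)}.
\]
If $G$ is complete, then also
\[
\Bdim(G)\le\dim_k(G)\cdot2^{O((n/k)\log k+\log^4n)}.
\]
The implied constants are absolute.
\end{theorem}

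\begin{proof}
Cover $L$ by $\dim_k(G)$ sets that are $k$-compatible. For each of them, Lemma~\ref{tests} and (C) give a formula of size $(nk^{n/k})^{O(1)}$ in $k$-tests which accepts $W$ and rejects that set. The conjunction of these formulas proves the first bound.

For the second bound, number the players as in \eqref{shift}. The vote of one player is a weighted game. So by (D) it suffices to give a protocol that finds a player in $X\setminus Y$ with $\log\dim_k(G)+O((n/k)\log k+\log^4n)$ bits. We use two subroutines.

\emph{Comparison.} Suppose Alice and Bob hold vectors in $\{0,\ldots,M\}^M$ with different sums. With $O(\log M)$ bits they can find a coordinate in which the vector with the larger sum is larger. They exchange the sums, write the entries in unary, and use (C) and (D). In particular, they can finish once they know a set $J$ with $|X\cap J|>|Y\cap J|$.

\emph{Finding a difference.} Suppose Alice holds any winning $X'$ and Bob any losing $Y'$. Bob names a set of the cover that contains $Y'$. One comparison finds a test from Lemma~\ref{tests} which $X'$ passes and $Y'$ fails. The two coalitions have different total weights in this test, so another comparison finds a player who belongs to exactly one of them. The cost is $\log\dim_k(G)+O((n/k)\log k+\log n)$ bits.

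Such a player may lie on the wrong side. As observed by \cite{Ber82}, this does not matter for two vectors with the same sum. We reduce to that case by rounding.

\emph{Step 1.} Put $D(j)=|Y\cap[j]|-|X\cap[j]|$ and $d_r=2^{r-1}-1$. The parties find $0=j_0<j_1<\cdots<j_h=n$ such that
\[
D(j_{r-1})=d_r,\qquad D(j_r)\le2d_r+1\qquad(1\le r\le h).
\]
Given $j_{r-1}$, they take $j_r=n$ if $D(n)\le2d_r+1$. Otherwise they find $j_r$ with $D(j_r)=2d_r+1$ by binary search, which works because $D$ changes by at most one at each step. We have $h=O(\log n)$, and the cost is $O(\log^3n)$ bits. Alice also announces all the numbers $|X\cap[j_r]|$.

\emph{Step 2.} Let $\lambda=\lceil\log n\rceil+1$ and $I_r=[j_r]\setminus[j_{r-1}]$. For each $0\le i<\lambda$ cut $I_r$, from the left, into intervals of length $2^i$, the last possibly shorter. Call these intervals \emph{pieces}, and regard pieces with different $i$ as different. Each player lies in $\lambda$ pieces. Each initial segment of $I_r$ has a fixed partition into at most $\lambda$ pieces, given by the binary expansion of its length.

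Put $g_r=\lfloor d_r/\lambda\rfloor+1$. For an offset $o\in\{0,\ldots,g_r-1\}$ and a piece $J$ of $I_r$, put
\[
\alpha_J=\Bigl\lfloor\frac{|X\cap J|+o}{g_r}\Bigr\rfloor,\qquad
\beta_J=\Bigl\lfloor\frac{|Y\cap J|+o}{g_r}\Bigr\rfloor.
\]
Summing over the pieces of $I_r$, the average of $\sum_J(\beta_J-\alpha_J)$ over all offsets is $\lambda(D(j_r)-d_r)/g_r\le\lambda^2$. So one comparison of the vectors $(\lambda^2+1+\sum_J\alpha_J)_o$ and $(\sum_J\beta_J)_o$ finds an offset $o_r$ with $\sum_J(\beta_J-\alpha_J)\le\lambda^2$. Fix these offsets, and let $\alpha,\beta$ be the resulting vectors, indexed by the pieces of all the $I_r$. It is enough to find $J$ with $\alpha_J>\beta_J$, since then $|X\cap J|>|Y\cap J|$.

\emph{Step 3.} If $\alpha$ has the larger sum, one comparison finds such a $J$. Otherwise the sum of $\beta$ exceeds that of $\alpha$ by at most $h\lambda^2$. While the sums differ, the parties find a coordinate in which Bob's vector is larger, and Bob decreases it by one. This costs $O(\log^4n)$ bits and leaves a non-negative vector $\beta'\le\beta$ with the same sum as $\alpha$.

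A coordinate with $\alpha_J>\beta'_J$ was never decreased, so it has $\alpha_J>\beta_J$. It is now enough to find any $J$ with $\alpha_J\ne\beta'_J$. If the inequality there goes the wrong way, a comparison of the other coordinates finds a suitable piece.

\emph{Step 4.} For a non-negative integer vector $v$ indexed by the pieces, put $U_v(0)=0$ and
\[
U_v(j)=|X\cap[j_{r-1}]|+\sum_J(g_rv_J+g_r-1-o_r)\qquad(j\in I_r),
\]
where the sum is over the partition of $I_r\cap[j]$. Both parties know this rule, and $U_v\ge0$. From the definitions of $\alpha$ and $\beta$,
\[
U_\alpha(j)\ge|X\cap[j]|,\qquad
U_{\beta'}(j)\le|Y\cap[j]|-d_r+\lambda(g_r-1)\le|Y\cap[j]|.
\]
The function
\[
u_v(j)=\min_{0\le i\le n}\bigl(U_v(i)+\max(0,j-i)\bigr)
\]
vanishes at $0$ and has increments $0$ or $1$. So there is a coalition $Z_v$ with $|Z_v\cap[j]|=u_v(j)$ for all $j$. Since $|X\cap[j]|\le|X\cap[i]|+\max(0,j-i)$, we have $u_\alpha(j)\ge|X\cap[j]|$. Also $u_{\beta'}(j)\le U_{\beta'}(j)\le|Y\cap[j]|$. By \eqref{shift}, $Z_\alpha$ wins and $Z_{\beta'}$ loses.

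The parties now find a player $j$ who belongs to exactly one of these two coalitions. Then $u_\alpha$ and $u_{\beta'}$ differ at $j-1$ or at $j$, and the parties exchange these values. The one with the smaller value names an index $i$ attaining the minimum. Necessarily $U_\alpha(i)\ne U_{\beta'}(i)$. Exchanging the at most $\lambda$ entries that occur in these two sums reveals a piece with $\alpha_J\ne\beta'_J$. The subroutine for finding a difference was used only once, so the total cost is as claimed.
\end{proof}

The factor $k^{n/k}$ cannot be avoided. The proof counts dependent sets of coalitions in the manner of \cite{Odl88}, and then counts formulas as in \cite{FEW09} and \cite{Kurz21}.

\begin{proposition}\label{lower}
For $n\ge3$ and $2\le k\le n$ there is a $k$-trade robust game $G$ with $n$ players and $\Bdim^\neg(G)=\Omega\bigl((2k)^{n/(10k)}/n^5\bigr)$.
\end{proposition}

\begin{proof}
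Put $\mu=(2k)^{n/(10k)}$ and $p_r=2^{-r}\binom r{\lfloor r/2\rfloor}$. A \emph{circuit} is a minimal affinely dependent set of coalitions. Its size $r$ satisfies $4\le r\le n+2$. We consider only $r\le2k$. We have $2p_r\le r^{-1/5}$, directly for $r=4$ and from $p_r\le\sqrt{2/(\pi r)}$ for $r\ge5$. Since $r^{1/r}\ge(2k)^{1/(2k)}$, this gives $(2p_r)^n\le\mu^{-r}$. Also $1/p_r\le r+1\le2n$.

Write an ordered circuit as an $r\times n$ matrix. Some $r-2$ of its columns, together with the all-ones column, determine its affine dependence up to scale. That dependence has no zero coefficient, and all other columns are orthogonal to it. By (E) the number of ordered circuits of size $r$ is at most
\[
n^{r-2}2^{rn}p_r^{n-r+2}\le2^n(2n^22^n/\mu)^{r-2}.
\]

Let $Q=\lceil8n^22^n/\mu\rceil$. Choose $w\in[Q]^n$ and $q\in[nQ]$ uniformly and independently, and let $S=\{X:w\cdot X=q\}$. A non-empty coalition lies in $S$ with probability $1/(nQ)$. A circuit of size $r$ lies in $S$ with probability at most $Q^{-(r-2)}/(nQ)$. So the expected number of coalitions that belong to a circuit of size at most $2k$ inside $S$ is at most
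\[
\frac{2^n}{nQ}\sum_{r\ge4}4^{-(r-2)}=\frac{2^n}{12nQ}.
\]
Let $S_0$ consist of the other members of $S$, excluding $P$. For some $w$ and $q$ we have $|S_0|\ge2^n/(2nQ)=\Omega(\mu/n^3)$.

For $\mathcal A\subseteq S_0$, consider the game in which $X$ loses exactly when $w\cdot X<q$ or $X\in\mathcal A$. All coalitions of a certificate lie in $S$, and the losing ones lie in $\mathcal A$. A certificate of length at most $k$ would thus place a member of $\mathcal A$ in a circuit of size at most $2k$ inside $S$, which is impossible. So we have $2^{|S_0|}$ different $k$-trade robust games. There are at most $2^{n^2}$ weighted games \citep{Mur71}, and hence at most $2^{O(n^2d)}$ games with $\Bdim^\neg\le d$. The bound follows.
\end{proof}

A $k$-trade robust game with $k\ge2$ is complete and has $\dim_k=1$. So Theorem~\ref{boolean} and Proposition~\ref{lower} give the following.

\begin{corollary}\label{order}
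For large $n$ and $2\le k\le n/\log^3n$, the largest Boolean dimension of a $k$-trade robust game with $n$ players is $2^{\Theta((n/k)\log k)}$. For $2\le k=k(n)\le n$, the largest value of $\Bdim^\neg$ on such games is bounded by a polynomial in $n$ if and only if $k=\Omega(n)$.
\end{corollary}

\section{What short certificates can prove}

For a complete game with $n\ge2$ players, Theorem~\ref{boolean} gives
\[
2^{-O(\log^4n)}\Bdim(G)\le\dim_n(G)\le\dim(G).
\]
Both gaps can be exponential. A disjunctive hierarchical game is a union of at most $n$ weighted games, while the proof of \cite{OS17} shows that its $\dim_2$ can be exponential. The games of Theorem~\ref{main} have $\dim_n=1$ and dimension at least $(2-\varepsilon)^n$.

The latter games also separate the criterion of Kurz and Napel from the usual way of applying it. They have $(2-\varepsilon)^n$ losing coalitions, no two of which can lose in the same weighted game containing $W$. Yet for no pair can this be shown by a certificate of length at most $n^{cn}$.

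\cite{OS17} criticised the dimension for not being invariant under duality and for ignoring the symmetries of a game. Theorem~\ref{main} adds a third objection. The dimension and the codimension can both be at least $(2-\varepsilon)^n$ for a rule which is a formula of bounded size in weighted games and has no certificate of length up to $n^{cn}$. The Boolean dimension is free of this defect. Whenever it exceeds $2^{C\log^4n}$, for a suitable absolute constant $C$, there is a certificate of length at most $n$.

\section{Conclusion and open questions}

We have determined how trade robustness limits the growth of two measures of non-weightedness. The dimension can remain above $(2-\varepsilon)^n$ for $k$-trade robust games with $k$ as large as $n^{c(\varepsilon)n}$, although it equals one once $k\ge(n+1)n^{n/2}$. The largest Boolean dimension is $2^{\Theta((n/k)\log k)}$ for $2\le k\le n/\log^3n$, and it is at most quasi-polynomial for larger $k$. The constant $c(\varepsilon)$ that our proof gives is very small, and we have not tried to optimise it. Two questions remain.
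\begin{itemize}
\item Is there, for every $c<1/2$, a sequence of $n^{cn}$-trade robust games of exponential dimension?
\item Does every $n$-trade robust game with $n$ players have polynomial Boolean dimension when negations are not allowed?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1992)]{ABNNR}
Alon, N., Bruck, J., Naor, J., Naor, M., Roth, R.M., 1992. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Trans. Inform. Theory 38, 509--516.

\bibitem[Alon and V\~u(1997)]{AV97}
Alon, N., V\~u, V.H., 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A 79, 133--160.

\bibitem[Berkowitz(1982)]{Ber82}
Berkowitz, S.J., 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

\bibitem[Elgot(1961)]{Elgot}
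Elgot, C.C., 1961. Truth functions realizable by single threshold organs. In: Switching Circuit Theory and Logical Design, 225--245.

\bibitem[Erd\H{o}s(1945)]{Erd45}
Erd\H{o}s, P., 1945. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 898--902.

\bibitem[Faliszewski et~al.(2009)]{FEW09}
Faliszewski, P., Elkind, E., Wooldridge, M., 2009. Boolean combinations of weighted voting games. In: Proc. AAMAS 2009, 185--192.

\bibitem[Freixas and Puente(2008)]{FP08}
Freixas, J., Puente, M.A., 2008. Dimension of complete simple games with minimum. European J. Oper. Res. 188, 555--568.

\bibitem[Goldmann et~al.(1992)]{GHR92}
Goldmann, M., H{\aa}stad, J., Razborov, A., 1992. Majority gates vs. general weighted threshold gates. Comput. Complexity 2, 277--300.

\bibitem[Gvozdeva and Slinko(2011)]{GS11}
Gvozdeva, T., Slinko, A., 2011. Weighted and roughly weighted simple games. Math. Social Sci. 61, 20--30.

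\bibitem[Han(2026)]{Han26}
Han, B., 2026. Prescribing the shortest trade in a simple game. arXiv:2612.39748.

\bibitem[Kaibel and Weltge(2015)]{KaW15}
Kaibel, V., Weltge, S., 2015. Lower bounds on the sizes of integer programs without additional variables. Math. Program. 154, 407--425.

\bibitem[Karchmer and Wigderson(1990)]{KW90}
Karchmer, M., Wigderson, A., 1990. Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. 3, 255--265.

\bibitem[Kober and Weltge(2021)]{KW21}
Kober, S., Weltge, S., 2021. Improved lower bound on the dimension of the EU council's voting rules. Optim. Lett. 15, 1293--1302.

\bibitem[Kurz(2021)]{Kurz21}
Kurz, S., 2021. A note on the growth of the dimension in complete simple games. Math. Social Sci. 110, 14--18.

\bibitem[Kurz and Napel(2016)]{KN16}
Kurz, S., Napel, S., 2016. Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. Optim. Lett. 10, 1245--1256.

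\bibitem[Ley et~al.(2026)]{LMS26}
Ley, E., Merkert, M., Strautz, H., 2026. Determining the dimension of the EU Council voting rule. arXiv:2611.37353.

\bibitem[Muroga(1971)]{Mur71}
Muroga, S., 1971. Threshold Logic and Its Applications. Wiley, New York.

\bibitem[Odlyzko(1988)]{Odl88}
Odlyzko, A.M., 1988. On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory Ser. A 47, 124--133.

\bibitem[O'Dwyer and Slinko(2017)]{OS17}
O'Dwyer, L., Slinko, A., 2017. Growth of dimension in complete simple games. Math. Social Sci. 90, 2--8.

\bibitem[Olsen et~al.(2016)]{OKM16}
Olsen, M., Kurz, S., Molinero, X., 2016. On the construction of high-dimensional simple games. In: Proc. ECAI 2016, 880--885.

\bibitem[Sipser and Spielman(1996)]{SiS96}
Sipser, M., Spielman, D.A., 1996. Expander codes. IEEE Trans. Inform. Theory 42, 1710--1722.

\bibitem[Spielman and Srivastava(2012)]{SS12}
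Spielman, D.A., Srivastava, N., 2012. An elementary proof of the restricted invertibility theorem. Israel J. Math. 190, 83--91.

\bibitem[Taylor and Zwicker(1992)]{TZ92}
Taylor, A.D., Zwicker, W.S., 1992. A characterization of weighted voting. Proc. Amer. Math. Soc. 115, 1089--1094.

\bibitem[Taylor and Zwicker(1993)]{TZ93}
Taylor, A.D., Zwicker, W.S., 1993. Weighted voting, multicameral representation, and power. Games Econom. Behav. 5, 170--181.

\bibitem[Taylor and Zwicker(1995)]{TZ95}
Taylor, A.D., Zwicker, W.S., 1995. Simple games and magic squares. J. Combin. Theory Ser. A 71, 67--88.

\bibitem[Taylor and Zwicker(1999)]{TZ99}
Taylor, A.D., Zwicker, W.S., 1999. Simple Games: Desirability Relations, Trading, Pseudoweightings. Princeton University Press.

\bibitem[Valiant(1984)]{Val84}
Valiant, L.G., 1984. Short monotone formulae for the majority function. J. Algorithms 5, 363--366.

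\end{thebibliography}

\end{document}
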